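# Bounding the Performance of Non-Terminally Separated Grammars on Pre-NTS and Retokenized Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Terminally Separated (NTS) grammars were proposed for grammatical inference on the grounds that interesting languages are close to being NTS. We develop a method to show that a language is not even close to a class of grammars: every grammar of the class gets an $F_1$ score, measured over sentences, that decays exponentially with the length. The method applies to grammars of any size, and covers Weakly NTS grammars and NTS grammars with bounded context. Our main target has an unambiguous pre-NTS grammar, and the bound holds on it for all NTS grammars. In particular, pre-NTS and NTS grammars do not generate the same languages, which answers an open question. We also show that merging adjacent tokens can turn an unambiguous NTS language into one that is far from every congruential grammar, and that bounded context does not close the gap between unambiguous and ambiguous NTS grammars.

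## 1 Introduction

NTS languages are deterministic and congruential [3], and the unambiguous ones are PAC-learnable under suitable assumptions on the distribution [5]. Whether this helps with natural language depends on how close natural language is to the class. Luque and Infante-Lopez [10] made the question quantitative. They defined the Unambiguous Weakly NTS (UWNTS) grammars, and bounded the $F_1$ that any of them can reach on a given treebank, whatever the learning algorithm.

Their method needs a finite sample, and it rests on the fact that a substring is either always a constituent or never one. So it does not apply to ambiguous NTS grammars, nor to the two wider families used in distributional learning. These are the pre-NTS grammars [1,3], which require separation only on terminal strings, and the congruential grammars [6]. Clark conjectured that the three families generate the same languages [6]. Kanazawa and Kappé [7] record the comparison between NTS and pre-NTS languages as an open problem.

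In this paper we obtain bounds of the same algorithm-independent kind for infinite targets and for these wider classes. We first show that a grammar that approximates a sufficiently recursive language, even very loosely, must respect its substitution classes exactly. We then apply this to three targets.

The first target is NTS, and is far from all unambiguous NTS grammars, even when they may consult a bounded context in the manner of [11]. The second is pre-NTS, and is far from all NTS grammars, with or without bounded context. This settles the problem above. The third is obtained from a language in the smallest class of [10] by allowing two groups of three tokens to be written as single tokens, and is far from all congruential grammars. So none of the three families is closed under inverse morphisms. Inverse morphic images of NTS languages were studied in [2], and we know of no earlier counterexample.

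## 2 Notation and Definitions

Grammars are context-free and have no useless symbols. If a grammar has several axioms, we add a new start symbol $S$. We write $L(A)$ for the set of terminal strings derived from $A$. The leaves of a tree count as nodes.

Given a language $K$, $K^{\le n}$ is the set of its sentences of length at most $n$, and $Sub(K)$ is the set of substrings of its sentences, including the empty one. We write $w\equiv_K w'$ if $uwv\in K\Leftrightarrow uw'v\in K$ for all $u,v$. For the target language $K$, we abbreviate $\equiv_{Sub(K)}$ by $\approx$. Both relations are congruences, and $w\equiv_K w'$ implies $w\approx w'$. Two strings *overlap* if a non-empty proper suffix of one is a proper prefix of the other.

### 2.1 NTS, Pre-NTS and Congruential Grammars

A grammar is *NTS* if $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$. It is *Weakly NTS (WNTS)* if $S$ occurs in no right side and the implication holds for $B\neq S$. An unambiguous WNTS grammar is *strongly compatible (UWNTS-SC)* if no two of its proper constituents overlap [10].

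A grammar is *pre-NTS* if, for each $A$, the terminal strings obtained from $A$ by using the rules in both directions are exactly those of $L(A)$. It is enough for this that

$$uyv\in L(A)\ \text{ and }\ y,y'\in L(B)\quad\text{imply}\quad uy'v\in L(A).\tag{1}$$

Indeed, if every non-terminal is replaced by a fixed yield, a use of a rule in either direction becomes a replacement of this form.

A grammar $G$ is *congruential* if each $L(A)$ lies in one class of $\equiv_{L(G)}$.

### 2.2 Grammars with Bounded Context

Our bounds hold under weaker conditions than these. Fix $k\ge0$.

**Definition 1.** A node of a parse tree is *interior* if the sentence has at least $\max(k,1)$ letters on each side of its yield. If an interior node has label $A$, and $u,v\in\Sigma^k$ are the letters just before and after its yield, then $(u,A,v)$ is an *environment*.

**Definition 2.** $G$ is *$k$-congruential* if $uyv\equiv_{L(G)}uy'v$ for every environment $(u,A,v)$ and all $y,y'\in L(A)$. It is *$k$-NTS* if, for every environment $(u,A,v)$, every $y\in L(A)$ and all $\alpha,\gamma\in(\Sigma\cup N)^*$,

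$$S\Rightarrow^+\alpha\,uyv\,\gamma\quad\text{implies}\quad S\Rightarrow^*\alpha\,uAv\,\gamma .$$

NTS and WNTS grammars are $k$-NTS for all $k$, and $k$-NTS grammars are $k$-congruential. Pre-NTS and congruential grammars are $0$-congruential. The use of a bounded context follows [11]. Nothing is required near the ends of the sentence, so a grammar is free to exploit sentence boundaries.

## 3 The $F_1$ over Sentences and Its Relationship to Congruence

Brackets alone cannot bound these classes, because any grammar becomes congruential, and keeps all its trees, if we add rules generating $\Sigma^*$. Overgeneration has to be charged for.

**Definition 3.** The precision, recall and $F_1$ of a language $L$ on a target $K$ at length $n$ are

$$P(n)=\frac{|(K\cap L)^{\le n}|}{|L^{\le n}|},\qquad R(n)=\frac{|(K\cap L)^{\le n}|}{|K^{\le n}|},\qquad F_1(n)=\frac{2\,|(K\cap L)^{\le n}|}{|K^{\le n}|+|L^{\le n}|}.$$

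$L$ is *far* from $K$ if $F_1(n)\le2^{-\varepsilon n}$ for some $\varepsilon>0$ and all large $n$. Otherwise it is *close* to $K$.

**Definition 4.** $K$ is *recurrent* if for every non-empty $t\in Sub(K)$ there is $\varepsilon>0$ such that, for all large $n$, all but a fraction $2^{-\varepsilon n}$ of the sentences in $K^{\le n}$ contain at least $\varepsilon n$ disjoint occurrences of $t$.

We will use a double counting argument familiar from pattern theorems such as Kesten's [8].

**Lemma 1.** *Let $t'$ be a non-empty string and $1\le j\le M$. Suppose that each string of a finite set $\mathcal W$ has at most $j$ occurrences of $t'$, and has $M$ designated disjoint occurrences of a string $t$ (distinct positions, if $t$ is empty). Replacing $j$ designated occurrences by $t'$, in all possible ways, gives at least $|\mathcal W|\,(M/j)^j\,4^{-|t'|j}$ different strings.*

*Proof.* There are at least $|\mathcal W|(M/j)^j$ choices. A resulting string has at most $j$ old occurrences of $t'$, and at most $(2|t'|-1)j$ that meet an inserted copy. The choice is recovered by saying which of these occurrences were inserted. So each result comes from at most $4^{|t'|j}$ choices. □

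For the rest of this section, $K$ is recurrent and $L$ is close to $K$.

Consider a family of disjoint occurrences of $t$ in a sentence. We say that it can be *spoiled* if each occurrence can be assigned a string $t'\notin Sub(K)$ with $|t'|\le|t|$, in such a way that making any subset of these replacements gives a sentence of $L$.

**Lemma 2.** *For every non-empty $t\in Sub(K)$, some sentence of $K\cap L$ has a family of disjoint occurrences of $t$ that cannot be spoiled. In particular, $t$ occurs in a sentence of $K\cap L$.*

*Proof.* Suppose that all such families can be spoiled. Take $\varepsilon$ from Definition 4, and let $E$ be the number of strings of length at most $|t|$. In a sentence of $(K\cap L)^{\le n}$ with at least $\varepsilon n$ disjoint occurrences, one string $t'$ is assigned to at least $M=\lceil\varepsilon n/E\rceil$ of them. Group the sentences by $t'$.

A sentence of $K$ does not contain $t'$, so Lemma 1 applies to each group with $j=\lfloor M/(2\cdot4^{|t|})\rfloor$. The results lie in $L^{\le n}$, so the group has at most $2^{-j}|L^{\le n}|$ elements. Hence

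$$|(K\cap L)^{\le n}|\le 2^{-\varepsilon n}|K^{\le n}|+E\,2^{-j}|L^{\le n}|,$$

and $L$ is far from $K$, a contradiction. The last claim holds because the empty family can be spoiled. □

**Theorem 1.** *If $w\in Sub(K)$, $|w'|\le|w|$ and $w\equiv_L w'$, then $w\approx w'$.*

*Proof.* Let $uwv\in Sub(K)$. Then $uw'v\in Sub(K)$, since otherwise this string would spoil every family of occurrences of $uwv$.

Conversely, let $uw'v\in Sub(K)$. By recurrence, some $t\in Sub(K)$ contains disjoint occurrences of $uw'v$ and $w$. Exchanging these copies of $w'$ and $w$ gives a string $t'\equiv_L t$ of the same length. By the first part $t'\in Sub(K)$, and $t'$ contains $uwv$. □

From now on, let also $L=L(G)$ with $G$ $k$-congruential. The *window* of an occurrence of a string is that string together with the $k$ letters on each side.

**Lemma 3.** *There is a finite set $\mathcal F\subseteq Sub(K)$ with the following property. In a parse tree of a sentence of $K\cap L$, let $y$ be the yield of an interior node, or of some consecutive children of one. Then the window of $y$ is $\approx$-equivalent to an element of $\mathcal F$.*

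*Proof.* Replace the subtrees concerned, one at a time, by subtrees with the same root label and shortest yield. Each step takes place in an environment lying inside the window, so it preserves the $\equiv_L$-class of the window. The final window is no longer than the original one, and its length is bounded in terms of $G$ and $k$. Apply Theorem 1. □

Next we show that $G$ has to build the nested constituents of the target.

**Definition 5.** A *nest* of $K$ is a tuple $(s,a,w,b,t)$, with $a,b$ letters and $w$ non-empty, such that $awb\approx w$, and $sa^iwb^jt\in Sub(K)$ if and only if $i=j$.

**Lemma 4.** *Let $(s,a,w,b,t)$ be a nest, and choose any parse tree for each sentence of $L$. For all large $m$, some sentence of $K\cap L$ has an occurrence of $sa^mwb^mt$ in which a central substring $a^iwb^j$, with $i,j\le m-k$, is the yield of an interior node of the chosen tree.*

*Proof.* We call $a^m$ and $b^m$ the *arms* of the occurrence, and assume $m\ge k$.

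We first show that there is a constant $C$, independent of $m$, such that an interior node not containing the central $w$ covers at most $C$ letters of the arms. By symmetry, suppose that the node meets the left arm and ends before the end of $w$.

Extend its window as follows. If it ends in the left arm or inside $w$, append the missing part of $w$. If it begins in the left arm or inside $s$, prepend the missing part of $s$. The result has the form

$$z=z_0\,s\,a^{i}\,w\,b^{j},\qquad j\le k,$$

where $i$ is at least the number of arm letters covered by the node. By Lemma 3, $z$ belongs to one of finitely many $\approx$-classes. If $i\ge j$, then $zb^{l}t\in Sub(K)$ exactly when $l=i-j$. Necessity is part of Definition 5. Sufficiency holds because $z_0sa^mwb^mt$ occurs in the sentence and $a^mwb^m\approx a^iwb^i$. So the class of $z$ determines $i-j$, and $i$ is bounded.

Now suppose that in no occurrence the central $w$ lies inside an interior node. Let $\kappa=\max(k,1)$, and let $\rho$ be the maximal length of a right side. Consider the two paths from the root to the $\kappa$-th letter and to the $\kappa$-th letter from the end. The text between these letters is partitioned by the maximal interior nodes, which hang from the two paths. Each of them covers at most $C$ letters of a left arm, and at most $\rho$ have the same parent.

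Therefore, for large $m$, the following holds for each left arm, or its mirror image does. Below the point where the paths separate, more than $\kappa|N|$ nodes of the first path have distinct right ends inside the arm. Two of them have the same label and the same left end. Replacing the higher one by the lower one turns the occurrence into $sa^{m'}wb^mt$ with $m'<m$, which is not in $Sub(K)$.

For disjoint occurrences these operations use disjoint stretches of the paths, so they can be combined freely. Thus every family of disjoint occurrences can be spoiled, contradicting Lemma 2.

So in some occurrence the lowest node containing $w$ is interior. None of its children contains $w$, and it covers at most $\rho C$ letters of the arms. For large $m$ we have $\rho C\le m-k$. □

**Corollary 1.** *If $(s,a,w,b,t)$ is a nest, then $G$ has an environment $(a^k,D,b^k)$ such that $a^iwb^j\in L(D)$ for some $i,j>k$.*

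*Proof.* Apply Lemma 4 to the nest $(s,a,a^{k+1}wb^{k+1},b,t)$. □

## 4 The Target Languages

In this section we define the targets, show that they are recurrent, and prove the property that makes two of them hard.

### 4.1 The Grammars

The terminals are the typewriter letters and the brackets $\langle,\rangle$. The symbol $o$ ranges over the two *markers* $\mathtt p,\mathtt q$. The start symbol is always $Y$. The base grammar $G_0$ is

$$\begin{aligned}
X&\to \mathtt f\mid X\mathtt pY\mid XoX\mathtt c\mid\langle X\rangle,\\
Y&\to \mathtt e\mid X\mathtt qY\mid \mathtt dYoY\mid\langle Y\rangle .
\end{aligned}$$

The first two rules of each line encode a binary tree by recording whether each node is a left or a right child, as in tetra-tagging [9]. A single $\mathtt e$ can complete many phrases at once, and a single $\mathtt f$ can start many. The letters $\mathtt c$ and $\mathtt d$ make unfinished phrases countable.

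The grammar $G_1$ adds to $G_0$ the rules

$$Y\to\langle W\rangle,\qquad W\to UVU\mid\mathtt aW\mathtt b,\qquad U\to\mathtt g\mid\mathtt aU\mathtt b,\qquad V\to\mathtt h\mid\mathtt bV\mathtt a .$$

The grammar $G_2$ is obtained from $G_0$ by replacing $X\to\mathtt f$ and $Y\to\mathtt e$ with

$$\begin{gathered}
X\to\mathtt fB\mid A\mathtt c,\qquad Y\to A\mathtt e\mid\mathtt dB\mid\langle C\rangle,\\
A\to\mathtt g\mid A\mathtt a,\qquad B\to\mathtt h\mid\mathtt bB,\qquad C\to\mathtt e\,o\,\mathtt f\mid\mathtt aC\mathtt b .
\end{gathered}$$

Let $K_i=L(G_i)$ for $i\le2$. Finally, let $\varphi$ be the morphism that fixes the terminals of $G_0$ and maps two new letters to $\mathtt{epf}$ and $\mathtt{eqf}$. Put $K_3=\varphi^{-1}(K_0)$. Then $Sub(K_3)=\varphi^{-1}(Sub(K_0))$, and two strings are $\approx$-equivalent for $K_3$ exactly when their images are for $K_0$.

**Lemma 5.** *$G_0$ is unambiguous and NTS, and with a new start symbol it is UWNTS-SC. $G_1$ is NTS. $G_2$ is unambiguous and pre-NTS. In $G_0$ and $G_2$, every occurrence in a sentence of a string of $L(X)$ or $L(Y)$ is a constituent with that label.*

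*Proof.* Say that two right sides *conflict* if they overlap, or if they belong to different rules and one is a substring of the other. For a rule $Z\to\beta$ without conflicts we have:

(∗) Every occurrence of $\beta$ in the frontier of a partial derivation tree is the list of children of a node labeled $Z$.

To see this, take an inner node whose children are all leaves. One exists because no right side is a single non-terminal. Its children either are the given occurrence or are disjoint from it. In the second case, remove them and use induction.

*The grammar $G_0$.* It has no conflicts. By (∗) and induction, every occurrence of a string of $L(Z)$ is a node labeled $Z$ in every tree. So $G_0$ is unambiguous, and (∗) also shows that it is NTS.

For strong compatibility, note that each string has a unique normal form under reversed rules, since reduction terminates and there are no conflicts. A non-empty proper prefix of a constituent reduces to a product of proper prefixes of right sides. Such a product is irreducible, begins with $X$, $\mathtt d$ or $\langle$, and contains neither $\mathtt c$ nor $\rangle$. A proper suffix reduces to a product of proper suffixes of right sides. This is irreducible, contains neither $\mathtt d$ nor $\langle$, and has $X$ only before $\mathtt c$ or $\rangle$. The two normal forms cannot be equal.

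*The grammar $G_1$.* The rules for $X$ and $Y$ have no conflicts. Any other right side can only occur inside a form derived from $U$, $V$ or $W$, so it suffices that these three sets of forms are closed under reversed rules. This is clear for $U$ and $V$. The forms of $W$ are the $\mathtt a^iW\mathtt b^i$ and all the strings

$$\mathtt a^{i}\,U\,\mathtt b^{j}\,V\,\mathtt a^{l}\,U\,\mathtt b^{m}\qquad\text{with } i+l=j+m,\tag{2}$$

where each $U$ may be written as $\mathtt g$, and $V$ as $\mathtt h$. Every string (2) is derivable, using $V\to\mathtt bV\mathtt a$ exactly $\min(j,l)$ times. Reversed rules preserve the equation, so the set is closed.

*The grammar $G_2$.* The only conflicts are those of $\mathtt e\,o\,\mathtt f$ with $A\mathtt e$ and $\mathtt fB$, and of $\mathtt aC\mathtt b$ with $A\mathtt a$ and $\mathtt bB$. If one of them arose in the proof of (∗) for a rule with $Z\ne C$, removing the children would give a frontier containing $AC$ or $CB$. This is impossible, since $C$ is only introduced between two terminals. So (∗) holds for all $Z\neq C$.

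An $\mathtt e$ that is not a child of $C$ is preceded by a string in $\mathtt{ga}^*$. Hence every occurrence of $\langle\mathtt a^i\mathtt e\,o\,\mathtt f\mathtt b^j\rangle$ comes from $Y\to\langle C\rangle$, and has $i=j$. By induction, every occurrence of a string of $L(Z)$ with $Z\ne C$ is a node labeled $Z$ in every tree. This gives unambiguity, and gives (1) for all replacements except those within $L(C)$.

It remains to consider an occurrence of $\mathtt a^i\mathtt e\,o\,\mathtt f\mathtt b^i$. If its $\mathtt e$ is a child of $C$, the occurrence is a node labeled $C$. Otherwise its $\mathtt e$ comes from $Y\to A\mathtt e$ and its $\mathtt f$ from $X\to\mathtt fB$. Then the exponents can be changed freely, because $L(A)=\mathtt{ga}^*$ and $L(B)=\mathtt b^*\mathtt h$.

The marker must be preserved in such a replacement. Accordingly, the rules displayed for $C$ are a schema for two non-terminals, one for each marker:

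$$Y\to\langle C_o\rangle,\qquad C_o\to\mathtt e\,o\,\mathtt f\mid\mathtt aC_o\mathtt b\qquad(o\in\{\mathtt p,\mathtt q\}).$$

Throughout, $C$ stands for either of them. Two strings of $L(C_o)$ differ only in the exponent, so (1) holds. □

**Lemma 6.** *The following are nests:*

1. *in $K_1$, $(\langle,\mathtt a,\mathtt g,\mathtt b,\mathtt{hg}\rangle)$ and $(\langle\mathtt g,\mathtt b,\mathtt h,\mathtt a,\mathtt g\rangle)$;*
2. *in $K_2$, $(\langle,\mathtt a,\mathtt e\,o\,\mathtt f,\mathtt b,\rangle)$ for each marker $o$;*
3. *in $K_2$ and $K_3$, $(\mathtt d,\langle,T,\rangle,\mathtt p)$ for each sentence $T$.*

*Proof.* The required congruences follow from Lemma 5. The conditions on exponents in the first two items follow from (2) and from the treatment of $G_2$ above.

For the third item, apply $\varphi$ in the case of $K_3$. If $i=j$, then $\mathtt d\langle^iT\rangle^j\mathtt p$ is a prefix of a sentence. If $i\neq j$, a sentence containing it would have a node $Y$ between $\langle$ and $\mathtt p$, or between $\mathtt d$ and $\rangle$. But a node $Y$ that follows $\langle$ is followed by $\rangle$, and one that follows $\mathtt d$ is followed by a marker. □

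### 4.2 Recurrence

The next lemma is related to the growth sensitivity of ergodic context-free languages [4]. We give a direct proof.

**Lemma 7.** *$K_1$, $K_2$ and $K_3$ are recurrent.*

*Proof.* Let $K$ be one of them and $\nu(n)=|K^{\le n}|$. The injection $(y,y')\mapsto\mathtt d\langle y\rangle\mathtt p\langle y'\rangle$ gives $\nu(n+m+6)\ge\nu(n)\nu(m)$. By Fekete's lemma, $\nu(n)=2^{\mu n+o(n)}$ for some $\mu>0$.

A *run* is a maximal block of equal letters. For $0<\eta<1$, at most $(3|\Sigma|/\eta)^{\eta n}$ strings of length at most $n$ have at most $\eta n$ runs. Fix $\eta$ so small that this is at most $2^{\mu n/2}$. These sentences can be ignored.

Take a parse tree of a sentence, or of its image under $\varphi$ in the case of $K_3$. Call a node labeled $X$ or $Y$ *simple* unless it has two children with labels in $\{X,Y\}$. There are more simple than non-simple nodes. Inspection of the rules shows that a sentence with $s$ simple nodes has at most $11s$ runs.

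The *sites* of the first kind are the right ends of the simple nodes $X$. Those of the second kind are the left ends of the simple nodes $Y$. Sites of one kind are distinct, and no site falls inside $\mathtt e\,o\,\mathtt f$ in the case of $K_3$. So each remaining sentence has at least $\eta n/22$ sites of one kind.

Given $t\in Sub(K)$, choose a sentence $y$ containing $t$, and any $x\in L(X)$. We stay in $K$ if we insert $\mathtt py$ at sites of the first kind, or $x\mathtt py\mathtt q$ at sites of the second kind. Let $\ell$ bound the lengths of these two strings, and choose $\delta>0$ with $\eta/(22\delta)\ge2(4\cdot2^{\mu})^{\ell}$. Put $j=\lfloor\delta n\rfloor$.

A sentence with fewer than $\delta n/(4|t|)$ disjoint occurrences of $t$ has at most $\delta n/2$ occurrences of $t$ in all. For large $n$ it therefore has at most $j$ occurrences of either inserted string. Let $\mathcal W$ be the set of such sentences with at least $\eta n/22$ sites of a given kind. By Lemma 1,

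$$|\mathcal W|\;2^{j}\,2^{\mu\ell j}\le\nu(n+\ell j)=2^{\mu n+\mu\ell j+o(n)}.$$

So $|\mathcal W|/\nu(n)\le2^{-j+o(n)}$, as required. □

### 4.3 Sentences That Cannot Be Split

In this subsection, $K$ is $K_0$ or $K_2$.

**Definition 6.** Let $r\ge1$. A string $w$ is *$r$-open on the right* if there is a string $z$ without brackets, with $|z|\le2$, such that $wz$ ends with

$$x_0\,o_1\,x_1\cdots o_m\,x_m,\qquad m\ge r,$$

where the $x_i$ are in $L(X)$, the $o_i$ are markers, and $x_0$ lies within $w$. Being *$r$-open on the left* is the mirror notion, with $L(Y)$ in place of $L(X)$.

**Lemma 8.** *For every $w'\in Sub(K)$ there is $J$ such that no string $w\approx w'$ is $J$-open on either side.*

*Proof.* Fix a sentence $uw'v$, and let $w\approx w'$ be $r$-open on the right. Since $\langle uw'\in Sub(K)$, also $\langle uw\in Sub(K)$. In a sentence containing the latter, replace $x_0$ by $x_0o_1x_1\cdots o_mx_m\mathtt c^m$, which is also in $L(X)$. This shows that $\langle uwz\mathtt c^r\in Sub(K)$, and hence that $\langle uw'z\mathtt c^r\in Sub(K)$.

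The initial bracket is not closed in this string, so $uw'z\mathtt c^r$ is a prefix of a constituent. Every $\mathtt c$ in a constituent is preceded by a letter of its own, namely the marker of $XoX\mathtt c$ or the $\mathtt g$ of $A\mathtt c$. Therefore $r\le|uw'|+2$. The other side is symmetric, using $v\rangle$ and $\mathtt d$. □

We now define the yields of complete binary trees. For $K_0$ let $f=\mathtt f$ and $e=\mathtt e$. For $K_2$ let $f=\mathtt{fb}^m\mathtt h$ and $e=\mathtt{ga}^m\mathtt e$, for a parameter $m$. Put

$$X_0=f\mathtt pe,\qquad Y_0=f\mathtt qe,\qquad X_{i+1}=X_i\mathtt pY_i,\qquad Y_{i+1}=X_i\mathtt qY_i .$$

The sentence $Y_H$ consists of $2^H$ *cells*, each equal to $X_0$ or $Y_0$, separated by markers. The *gap* of a cell is the set of positions between two of its letters. Every other inner position of $Y_H$ lies inside a *joint*, that is, a substring $\mathtt e\,o\,\mathtt f$ linking two cells.

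**Lemma 9.** *Let $w$ end with a prefix of $Y_{2J}$, and let $\bar w$ begin with a suffix of $Y_{2J}$. If the prefix ends and the suffix begins in the same gap, then $w$ is $J$-open on the right or $\bar w$ is $J$-open on the left.*

*Proof.* The path from the root to the cell has $2J$ steps. Suppose that $r\ge J$ of them go right. Then the prefix is $x_1o_1\cdots x_ro_r\pi$, where $x_i\in L(X)$ and $\pi$ is a non-empty proper prefix of the cell. It suffices to complete $\pi$ to a string of $L(X)$ or of $L(X)\,o\,L(X)$.

If $\pi=f$, append nothing. If $\pi=fo$, append $\mathtt f$ for $K_0$ and $\mathtt{fh}$ for $K_2$. The remaining cases occur only in $K_2$: to $\mathtt{fb}^i$ append $\mathtt h$, and to $fo\,\mathtt{ga}^i$ append $\mathtt c$.

If at least $J$ steps go left, the argument is symmetric. □

## 5 Upper Bounds for the Targets

Table 1 summarizes the results. In each proof we suppose that $L(G)$ is close to the target, so that Sect. 3 applies by Lemma 7.

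**Table 1.** For every grammar in the last column, $F_1(n)$ decays exponentially.

| Target | The target is | The bound holds for all |
|---|---|---|
| $K_1$ | NTS | unambiguous $k$-NTS grammars, for all $k$ |
| $K_2$ | unambiguous pre-NTS | $k$-NTS grammars, for all $k$ |
| $K_3$ | an inverse morphic image of a UWNTS-SC language | $0$-congruential grammars |

**Theorem 2.** *For every $k$, the language of every unambiguous $k$-NTS grammar $G$ is far from $K_1$.*

*Proof.* By Lemma 6 and Corollary 1, there are environments $(\mathtt a^k,D,\mathtt b^k)$ and $(\mathtt b^k,D',\mathtt a^k)$ with $\mathtt a^i\mathtt{gb}^j\in L(D)$ and $\mathtt b^{i'}\mathtt{ha}^{j'}\in L(D')$, where all exponents exceed $k$. Let $m=\max(j,i')+k$, so that $m<j+i'$. For large $l$, the string

$$\langle\mathtt a^l\,\mathtt g\,\mathtt b^m\,\mathtt h\,\mathtt a^l\,\mathtt g\,\mathtt b^{2l-m}\rangle$$

is in $K_1$ by (2), and so it occurs in a sentence of $L(G)$ by Lemma 2. It contains both yields in their environments, so each is a constituent in some parse tree. They share a letter and neither contains the other, so the two trees differ. This contradicts unambiguity. □

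**Theorem 3.** *For every $k$, the language of every $k$-NTS grammar $G$ is far from $K_2$. In particular, there is an unambiguous pre-NTS grammar whose language is neither NTS nor WNTS.*

*Proof.* By Lemma 6 and Corollary 1, for each marker $o$ there is an environment $(\mathtt a^k,D_o,\mathtt b^k)$ with

$$y_o=\mathtt a^{i_o}\mathtt e\,o\,\mathtt f\,\mathtt b^{j_o}\in L(D_o),\qquad i_o,j_o>k.$$

Choose $m$ exceeding these four exponents by at least $k$. In any sentence of $L(G)$, the occurrences of the two strings $\mathtt a^m\mathtt e\,o\,\mathtt f\mathtt b^m$ are pairwise disjoint. The $k$-NTS condition lets us replace their central substrings $y_o$ by $D_o$, one after another. So the sentence has a parse tree in which all these substrings are constituents. We choose such a tree for every sentence.

Take $J$ from Lemma 8, large enough for all the elements of the set $\mathcal F$ of Lemma 3. Let $T=Y_{2J}$, with parameter $m$. By Lemma 4, applied to the nest $(\mathtt d,\langle,T,\rangle,\mathtt p)$, some sentence of $K_2\cap L(G)$ has an occurrence of $T$ inside an interior node of its chosen tree.

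Let $T^\circ$ be this occurrence without its first $k$ and last $k$ letters. The lowest node containing $T^\circ$ is interior, and two of its consecutive children meet at a position strictly inside $T^\circ$. Each joint of $T$ is covered by a constituent $y_o$, which lies within one child and extends more than $k$ letters on both sides of the joint. Hence the meeting position and all positions within distance $k$ of it lie in the same gap.

Let $w$ be the window of the children before this position, and $\bar w$ the window of the children after it. Then $w$ ends with a prefix of $T$ that ends in this gap, and $\bar w$ begins with a suffix of $T$ that begins in it. By Lemma 9, one of them is $J$-open. By Lemma 3, both are $\approx$-equivalent to elements of $\mathcal F$. This contradicts the choice of $J$. □

**Theorem 4.** *The language of every $0$-congruential grammar $G$ is far from $K_3$. In particular, no family of languages between the UWNTS-SC languages and the congruential languages is closed under inverse morphisms, and neither are the NTS and pre-NTS families.*

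*Proof.* Take $J$ from Lemma 8 for $K_0$, large enough for all the elements of $\varphi(\mathcal F)$. Let $T\in K_3$ be obtained from $Y_{2J}\in K_0$ by writing every joint as a single letter. By Lemmas 6 and 4, some sentence of $K_3\cap L(G)$ has an occurrence of $T$ inside an interior node.

Two consecutive children of the lowest node containing $T$ meet strictly inside $T$. Since the joints are now single letters, this position corresponds to a position in a gap of $Y_{2J}$. Let $w$ and $\bar w$ be the yields of the children before and after it. By Lemma 9, one of $\varphi(w)$ and $\varphi(\bar w)$ is $J$-open. By Lemma 3, both are equivalent to elements of $\varphi(\mathcal F)$, a contradiction.

The last claim follows because $K_0$ belongs to all the families named. □

These results also bound the unlabeled bracket scores used in [10].

**Corollary 2.** *Let $K$ and $G$ be as in a row of Table 1, and suppose that $P(n)\ge2^{-o(n)}$. Evaluate any parser based on $G$ against any gold bracketing of $K^{\le n}$, with no brackets proposed for sentences outside $L(G)$. Then its bracket recall and bracket $F_1$ decay exponentially in $n$.*

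*Proof.* Since $\min(P(n),R(n))\le F_1(n)$, the recall $R(n)$ decays exponentially. A sentence has between $1$ and $n$ gold brackets. So the bracket recall is at most $nR(n)$, and the bracket $F_1$ is at most twice that. □

## 6 Discussion

Theorem 3 locates the difference between NTS and pre-NTS grammars. Both require that the yields of a non-terminal be interchangeable wherever they occur. An NTS grammar must also be able to treat every such occurrence as a constituent. In $K_2$, the strings that have to be constituents in one place straddle, in another place, the only positions where a sentence can be split.

Theorem 4 shows that closeness to NTS can depend on the tokenization. It suggests care with conclusions drawn over one fixed alphabet, since contractions that cross a constituent boundary, such as Spanish *del*, are common. We prove this theorem only for grammars without context.

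The targets are artificial, and the scores are taken under uniform counting. The rate of decay must depend on the grammar, because every finite language has a UWNTS grammar. Our bounds therefore complement those of [10], which hold on a real treebank but for a narrower class.

Theorem 2 shows that bounded context cannot replace ambiguity in NTS grammars. We do not know whether every congruential language has an unambiguous congruential grammar.
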